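\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Local-likelihood transformation density estimation\\ is optimal at every density and at every point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The density of a positive random variable is hardest to estimate near 0 and in the right tail. Geenens and Wang proposed to transform the data and fit a log-polynomial by local likelihood on a Nearest-Neighbour window, and reported small relative errors in both regions. Their theory concerns a fixed point and a large sample. In this paper it is shown that the estimator is optimal everywhere, once its window is widened at each point until the data contradict the fit. With high probability, and at all points simultaneously, its error on the log scale is at most a constant multiple of Le Cam's two-point bound \emph{for that density at that point}, plus a parametric term. The bound may be computed in the most favourable local smoothness class, which the estimator does not know. The constants depend on the degree of the polynomial only. The result is non-asymptotic, needs no model for the boundary or the tail, and covers gaps in the data and points arbitrarily far beyond them. It also holds for the derivatives of the log-density, including the local tail index. Rates of kernel smoothing and of extreme value theory follow as special cases. Finally, it is shown that no estimator can have this property for two transformations such as the logarithm and the `probex' at the same time.
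\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel estimators average the observations close to the point of interest. For a positive random variable $X$ with density $f_X$, this works poorly in two places. Near 0 the density may vanish, jump or explode, and in the right tail there are few observations to average. Boundary corrections and asymmetric kernels (Chen, 2000) deal mostly with the first difficulty. The second is usually left to extreme value theory, which has its own models and estimators.

Geenens and Wang (2016) treated both with one method. They send the sample to $\R$ by a fixed transformation $T$, estimate the density of $Y=T(X)$ by local likelihood (Loader, 1996; Hjort and Jones, 1996) with a Nearest-Neighbour bandwidth, and transform back:
\begin{equation}\label{eqn:back}
\tilde f_X(x)=\tilde f_Y(T(x))\,T'(x).
\end{equation}
In their simulations this estimator has a much smaller \emph{relative} error than its competitors, especially in the tail. Their theory gives its bias and variance at a fixed $x$ as $n\to\infty$. A fixed point is eventually surrounded by observations, though, so such expansions cannot explain what happens where data are scarce. Nor does integrated squared error, for which local likelihood has no general advantage (Hall and Tao, 2002). The question left open is how accurately $f_X(x)$ can be estimated, in relative terms, at an arbitrary $x$, and whether (\ref{eqn:back}) achieves that accuracy.

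The available optimality theory answers parts of this question. Locally selected bandwidths adapt to unknown smoothness (Lepski, 1990; Lepski, Mammen and Spokoiny, 1997). Minimax rates in absolute error are known in regions of low density (Patschkowski and Rohde, 2016) and at boundaries (Bertin and Klutchnikoff, 2026). For Pareto-type tails, the optimal rate for the tail index is known and can be attained adaptively, up to a slowly growing factor (Hall and Welsh, 1984; Boucheron and Thomas, 2015). Each of these lower bounds concerns the worst case in a class designed for one kind of region.

A more demanding benchmark is available. Fix the density and the point, and look for a second density, of comparable smoothness, which the sample cannot tell from the first and which differs from it as much as possible at that point. No estimator can resolve this difference, even if it is told that the truth is one of the two. Donoho and Liu (1991) showed that the worst case of such \emph{two-point bounds} is attainable for linear functionals over convex classes. Attaining them instance by instance is another matter. It has been achieved under shape constraints (Cai and Low, 2015) and in some location problems (Compton and Valiant, 2025; Wang and Gao, 2026), while Compton and Valiant also give natural problems in which it is impossible. Classes of densities with a smooth logarithm are in general neither convex nor shape-constrained.

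This paper shows that (\ref{eqn:back}) attains the two-point bound at every density and every point, for any transformation and any degree $p\geq1$. The kernel is uniform, and cross-validation is replaced by a local rule: widen the window until the fitted mass of some subinterval disagrees with its count. No bound is assumed on the density, on its reciprocal, or on the first $p$ derivatives of its logarithm. To my knowledge, no density estimator had been shown to have this property over smoothness classes.

The rule has precedents. Spokoiny (1998) selects windows by lack-of-fit tests in regression, and Grama and Spokoiny (2008) select extreme value thresholds in that way. Interval counts are used as a multiscale criterion by Davies and Kovac (2004) and Rivera and Walther (2013), and as witnesses of Hellinger distance by Compton and Valiant (2025). What is new is the reason why the rule is optimal. Bias and variance are never computed. Instead, the error made by the estimator is shown to be, after a cut-off, itself a smooth and undetectable perturbation of the truth. It is therefore one of the alternatives in the two-point bound.

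Section \ref{sec:est} defines the estimator. Section \ref{sec:prop} states and proves the main result. Section \ref{sec:rates} turns it into explicit rates, Section \ref{sec:T} examines the role of the transformation, and Section \ref{sec:ccl} concludes.

\section{Local-likelihood transformation estimators}\label{sec:est}

\subsection{Transformation}

Let $X_1,\dots,X_n$ be independent with density $f_X$, and let $T:\R^+\to\R$ be an increasing diffeomorphism. The two examples of Geenens and Wang (2016) are $T(x)=\log x$ and the probex transformation $T(x)=\Phi^{-1}(1-e^{-x})$. Write $f$ for the density of $Y_i=T(X_i)$, and put $\ell=\log f$ and $F(J)=\int_Jf$. By (\ref{eqn:back}),
\[
\log\frac{\tilde f_X(x)}{f_X(x)}=\log\tilde f_Y(y)-\ell(y),\qquad y=T(x).
\]
The squared Hellinger distance $\mathsf d^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is unchanged by $T$ as well. All that follows can therefore be written in the transformed domain.

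The degree $p\ge1$ is fixed, $n\geq p+2$, and $\Ps$ is the space of polynomials of degree at most $p$. The letters $C$ and $c$ denote positive constants which, unless otherwise stated, depend on $p$ only.

\subsection{Nearest-Neighbour windows}

Fix $y\in\R$, and let $I_h=[y-h,y+h]$, with $I_\infty=\R$. In order that the fit vary continuously with $h$, the neighbours of $y$ are admitted gradually. Let $D_i=|Y_i-y|$, and let $D_i^+$ be the smallest of the $D_k$ exceeding $D_i$, or $2D_i$ if there is none. Put
\[
w_i(h)=\min\Big\{1,\frac{(h-D_i)_+}{D_i^+-D_i}\Big\},\qquad N_h=\sum_iw_i(h)\delta_{Y_i},\qquad N=\sum_i\delta_{Y_i}.
\]
Observations outside $I_h$ have weight 0. Those inside have weight 1, except possibly the outermost one (or two, in case of a tie). Let $h_0$ be the smallest $h$ for which $p+1$ observations have weight 1. For $h\geq h_0$, the local-likelihood fit with uniform kernel is
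\begin{equation}\label{eqn:LL}
P_h=\arg\max_{P\in\Ps}\Big\{\sum_iw_i(h)P(Y_i)-n\int_{I_h}e^{P(t)}\,dt\Big\}.
\end{equation}
The objective is strictly concave. It tends to $-\infty$ in every direction $Q\neq0$, since either $Q>0$ somewhere on $I_h$, or $Q\le 0$ there and $\int Q\,dN_h<0$. It is also continuous in $(h,P)$. Hence $P_h$ exists, is unique and is continuous in $h$. It solves the score equations
\begin{equation}\label{eqn:score}
\int Q\,dN_h=n\int_{I_h}Q\,e^{P_h}\qquad\text{for all }Q\in\Ps .
\end{equation}

\subsection{Bandwidth selection}\label{subsec:bw}

The lack of fit on $I_h$ is measured by
\[
\Delta(h)=\sup_{J\subset I_h}\Big|N_h(J)^{1/2}-\Big(n\int_Je^{P_h}\Big)^{1/2}\Big|,
\]
where $J$ ranges over intervals. This is a continuous function of $h$, and $\Delta(h_0)\leq\sqrt{p+2}$ by (\ref{eqn:score}) with $Q=1$. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest distances between two of the $Y_i$. Given an error probability $\gamma\in(0,1)$, put
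\begin{equation}\label{eqn:rule}
\lambda=\log\frac{n\,d_{\max}}{\gamma\,d_{\min}},\qquad \hat h=\inf\big\{h\geq h_0:\Delta(h)\geq\tau\sqrt\lambda\big\},
\end{equation}
where $\tau>\sqrt{p+2}$ is a constant depending on $p$ only, fixed in Subsection \ref{subsec:proof}. Note that $\lambda\geq1$. The estimator is
\[
\hat P=P_{\hat h},\qquad \tilde f_Y(y)=\exp\hat P(y),
\]
and $\hat P^{(j)}(y)$ estimates $\ell^{(j)}(y)$. Both $\hat h$ and $\hat P$ depend on $y$.

If $\hat h=\infty$, $\hat P$ is taken to be a limit point of $P_h$ as $h\to\infty$. One exists when $n\geq C\lambda$, the only case considered below. Indeed, there are then $p+1$ disjoint compact intervals with more than $4\tau^2\lambda$ observations each. On each of them $\int e^{P_h}$ stays away from 0 and $\infty$, so $P_h$ takes a bounded value at some point of each, and its coefficients are bounded. Whether $\hat h$ is finite or not,
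\begin{equation}\label{eqn:pass}
\Big|N(J)^{1/2}-\Big(n\int_Je^{\hat P}\Big)^{1/2}\Big|\leq\tau\sqrt\lambda+\sqrt2\qquad\text{for all bounded intervals }J\subset I_{\hat h}.
\end{equation}

\section{Finite-sample properties}\label{sec:prop}

\subsection{The two-point bound}

Let $H\in(0,\infty]$, and let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing and concave. Denote by $\Sigma_y(\psi,H)$ the set of functions $v$ which are $p$ times continuously differentiable on $I_H$, with
\[
|v^{(p)}(s)-v^{(p)}(t)|\leq\psi(|s-t|)\qquad\text{for all }s,t\in I_H .
\]
Nothing is required outside $I_H$. The choice $\psi(t)=Lt^{\beta-p}$, $p\leq\beta\leq p+1$, gives the H\"older classes, and $\psi=0$ gives the local parametric model. For $\ell\in\Sigma_y(\psi,H)$ and $0\leq j\leq p$, define
\begin{equation}\label{eqn:omega}
\omega_j(\eps)=\sup\Big\{\big|(\log g)^{(j)}(y)-\ell^{(j)}(y)\big|:\ g\text{ a density},\ \log(g/f)\in\Sigma_y(\psi,H),\ \mathsf d^2(f,g)\leq\eps\Big\}.
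\end{equation}
This depends on $f$, $y$, $\psi$ and $H$. The competing densities satisfy $\log g\in\Sigma_y(2\psi,H)$. Le Cam's classical argument shows that $\omega_j$ is a lower bound.

\begin{proposition}\label{prop:lower}
Let $m\geq1$, $0<\gamma<1/4$ and $\eps=\log\{1/(4\gamma)\}/(2m)\leq1$. For every $r<\omega_j(\eps)/2$ there is a density $g$ as in (\ref{eqn:omega}) with the following property. Any estimator of the $j$th derivative of the log-density at $y$, based on $m$ observations, errs by more than $r$ with probability at least $\gamma$, either under $f$ or under $g$.
\end{proposition}

\begin{proof}
Take $g$ for which the difference in (\ref{eqn:omega}) exceeds $2r$. The two error probabilities add up to at least
$\int\min(f^{\otimes m},g^{\otimes m})\geq\frac12\big(\int\sqrt{fg}\big)^{2m}\geq\frac12(1-\eps/2)^{2m}\geq\frac12e^{-2m\eps}=2\gamma$.
\end{proof}

\subsection{Main result}

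\begin{theorem}\label{thm:main}
There are constants $\tau$ and $C$, depending on $p$ only, such that the following holds for every density $f$, every $n\geq p+2$ and every $\gamma\in(0,1)$. With probability at least $1-\gamma$, if $n\geq C\lambda$, then simultaneously for all $x>0$ and all $(\psi,H)$ such that $\ell\in\Sigma_y(\psi,H)$, where $y=T(x)$,
\begin{align}
\Big|\log\frac{\tilde f_X(x)}{f_X(x)}\Big|&\leq C\,\omega_0\Big(\frac{C\lambda}n\Big)+C\sqrt{\frac\lambda n},\label{eqn:main0}\\
\big|\hat P^{(j)}(y)-\ell^{(j)}(y)\big|&\leq C\,\omega_j\Big(\frac{C\lambda}n\Big),\qquad j=1,\dots,p.\label{eqn:mainj}
\end{align}
\end{theorem}

The quantity $\lambda$ is observed, and is logarithmic under very weak conditions. Let $B_1=\int f^2$ and $B_2=\inf_a\mathbb E|Y-a|$. Then $\mathbb P(d_{\min}<t)\leq n^2B_1t$ and $\mathbb P(d_{\max}>t)\leq2nB_2/t$. Hence, if $2B_1B_2\leq n\leq1/\gamma$,
\begin{equation}\label{eqn:lambda}
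\lambda\leq\log(2n^4B_1B_2/\gamma^3)\leq8\log(1/\gamma)\qquad\text{with probability at least }1-2\gamma .
\end{equation}
For such $\gamma$, the argument of $\omega_j$ in Theorem \ref{thm:main} is at most that in Proposition \ref{prop:lower} with $m$ a fixed fraction of $n$. The upper and lower bounds thus match with no logarithmic gap. Up to a constant factor in the error, a constant factor in the sample size, and the parametric term in (\ref{eqn:main0}), the estimator does as well at each $x$ as one which knows the best $(\psi,H)$ and only has to choose between $f$ and its hardest alternative.

The rest of this section proves the theorem. Markov's inequality for polynomials, $\max_J|Q'|\leq2p^2|J|^{-1}\max_J|Q|$ for $Q\in\Ps$, will be used repeatedly.

\subsection{Properties of the sample}

Call \emph{spacing} an interval between two consecutive order statistics. Let $\varphi$ be a positive function on a compact interval $I$, and let $d\mu=n\varphi(t)\,dt$. Say that $\varphi$ is \emph{compatible} with the sample on $I$ if
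\begin{itemize}\itemsep0pt
\item[(C1)] $|N(J)^{1/2}-\mu(J)^{1/2}|\leq5\sqrt\lambda$ for all intervals $J\subset I$;
\item[(C2)] $-\sum_{i=1}^k\log\mu(S_i)\leq3k+8\lambda$ for all runs $S_1,\dots,S_k$ of consecutive spacings in $I$;
\item[(C3)] $\log\varphi(Y_i)\geq-\log d_{\max}-6\lambda$ for all $Y_i\in I$.
\end{itemize}
The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:event}
With probability at least $1-\gamma$, the following holds for every compact interval $I$ on which $f>0$. Every $\varphi$ such that $|\log\varphi-\ell|\leq b\leq1$ on $I$, with $b^2nF(I)\leq\lambda$, is compatible on $I$. In particular, $f$ is.
\end{lemma}

\begin{proof}
Put $z^2=\log(6n^2/\gamma)\leq4\lambda$, and first take $\mu=nF$.

A binomial variable $B$ satisfies $\mathbb P(|\sqrt B-\sqrt{\mathbb EB}|>z)\leq2e^{-z^2}$ (Okamoto, 1958). Apply this to the at most $n^2$ intervals whose end points are quantiles of $F$ of orders $i/n$. Any interval is enclosed between two of these, the inner one possibly empty, whose $\mu$-masses are within 2 of its own. So (C1) holds with $z+\sqrt2\leq4\sqrt\lambda$, except with probability $\gamma/3$.

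The $F$-masses of the $n+1$ intervals cut out by the sample are Dirichlet$(1,\dots,1)$. For a given run of $k$ spacings, therefore,
\[
\mathbb E\prod_{i=1}^k\mu(S_i)^{-1/2}=\Big(\frac\pi n\Big)^{k/2}\frac{\Gamma(n+1)}{\Gamma(n+1-k/2)}\leq\pi^{k/2}\Big(1+\frac1n\Big)^{k/2}\leq2\pi^{k/2}.
\]
There are at most $n^2$ runs. So (C2) holds with $k\log\pi+2z^2$, except with probability $\gamma/3$.

For each $i$ fix two other indices $k\neq l$, and let $d=|Y_k-Y_l|$. The function $t\mapsto d/(d+|t-Y_k|)^2$ has integral 2. Given $Y_k$ and $Y_l$, the probability that $f(Y_i)$ is below $\gamma/(6n)$ times its value at $Y_i$ is thus at most $\gamma/(3n)$. Except with probability $\gamma/3$, it follows that $f(Y_i)\geq\gamma d_{\min}/(24nd_{\max}^2)$ for all $i$. This is (C3) with $5\lambda$.

Replacing $f$ by $\varphi$ changes these three bounds by at most $b\sqrt{nF(I)}\leq\sqrt\lambda$, $k$ and 1, respectively.
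\end{proof}

Local-likelihood fits may have tall peaks at single observations. The following bound on their height will be enough.

\begin{lemma}\label{lem:height}
For all $y$, all $h\geq h_0$ and all $Y_i\in I_h$, one has $P_h(Y_i)\leq-\log d_{\max}+C\lambda$.
\end{lemma}

\begin{proof}
Let $k=N_h(\R)$. By (\ref{eqn:score}), $\int_{I_h}e^{P_h}=k/n\leq1$.

Suppose that $p=1$ and, by symmetry, that $P_h$ has slope $-b\leq0$. Let $a=y-h$. Two observations have weight 1, so (\ref{eqn:score}) gives $\int_{I_h}(t-a)e^{P_h}\geq d_{\min}/n$. Since $\int_0^{2h}te^{-bt}dt\leq(\int_0^{2h}e^{-bt}dt)^2$, one obtains $e^{P_h(a)}d_{\min}/n\leq(k/n)^2\leq1$, and the claim follows.

Suppose that $p\geq2$. Comparing $P_h$ in (\ref{eqn:LL}) with $\log\{k/(\sqrt\pi\,nd_{\max})\}-(t-Y_1)^2/d_{\max}^2$ gives
\[
\int P_h\,dN_h\geq-k\{\log(nd_{\max})+2\}.
\]
Let $I'$ be the convex hull of the observations in $I_h$, $M=\max_{I'}P_h$, and $Z=M+\log(nd_{\max})+2$. Then $0\leq\int(M-P_h)\,dN_h\leq nZ$, so $0\le M-P_h\leq nZ$ at $p+1$ observations. Lagrange interpolation at these points gives
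\[
0\leq M-P_h\leq S:=(p+1)(d_{\max}/d_{\min})^p\,nZ\qquad\text{on }I'.
\]
By Markov's inequality, $P_h\geq M-1$ on a subinterval of $I'$ of length at least $d_{\min}/(2+4p^2S)$. As the total fitted mass is at most 1, this yields $e^Z\leq Cn^2(d_{\max}/d_{\min})^{p+1}(1+Z)$. Hence $Z\leq C\lambda$.
\end{proof}

\subsection{Two facts about polynomials}

Say that a function $u$ has \emph{polynomial shape} on $I$ if there is $R\in\Ps$ with $|R-u|\leq|u|/2$ on $I$. Then $R$ and $u$ have the same sign everywhere on $I$, and
\begin{equation}\label{eqn:shape}
\tfrac23|R|\leq|u|\leq2|R| .
\end{equation}
Taylor's polynomial does not achieve this in general, because its zeros are not those of $u$. The polynomial below is obtained from Helly's theorem, used as in Rademacher and Schoenberg (1950). Write $\operatorname{osc}_Iv=\sup_{s,t\in I}|v(s)-v(t)|$.

\begin{lemma}\label{lem:shape}
Let $u$ be $p$ times continuously differentiable on $I_r$, $r<\infty$. Then $u$ has polynomial shape on $I_r$ if
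\begin{equation}\label{eqn:star}
\operatorname{osc}_{I_r}u^{(p)}\leq8^{-p-1}\max_{0\leq j\leq p}|u^{(j)}(y)|\,r^{j-p}.
\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $I_r=[-1,1]$, and let $O$ be the oscillation. Choose $j$ maximising $4^j|u^{(j)}(0)|$, and put $A=|u^{(j)}(0)|$. Then $O\leq2^{-p-3}A$. If $A=0$ then $u=0$, so assume $A>0$. As $|u^{(i)}(0)|\leq4^{j-i}A$ for $i>j$, Taylor's formula gives
\[
|u^{(j)}|\geq A-A/3-O\geq A/2\qquad\text{on }[-1,1].
\]
Take points $t_0<\dots<t_{p+1}$ in $[-1,1]$. Let $d=t_{p+1}-t_0$ and $\pi_i=1/\prod_{k\neq i}(t_i-t_k)$. The recursion and the mean value theorem for divided differences give
\[
\Big|\sum_i\pi_iu(t_i)\Big|=\big|u[t_0,\dots,t_{p+1}]\big|\leq\frac O{p!\,d},
\]
and also
\[
\frac A{2\,p!}\leq\big|u[t_0,\dots,t_j]\big|=\Big|\sum_{i\leq j}\pi_iu(t_i)\prod_{k>j}(t_i-t_k)\Big|\leq2^pd\sum_i|\pi_iu(t_i)| .
\]
Hence $|\sum_i\pi_iu(t_i)|\leq\frac14\sum_i|\pi_iu(t_i)|$. So, for some $|\theta|\leq1/4$, the values $u(t_i)+\theta\operatorname{sign}(\pi_i)|u(t_i)|$ have a vanishing divided difference of order $p+1$. They are thus the values of a polynomial in $\Ps$.

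This shows that any $p+2$ of the closed convex sets $\{R\in\Ps:|R(t)-u(t)|\leq|u(t)|/2\}$, $t\in[-1,1]$, have a common point. Since $\dim\Ps=p+1$, Helly's theorem extends this to any finite number of them. The intersection of $p+1$ of them is compact, so all of them have a common point.
\end{proof}

The second fact is that, under a log-polynomial weight, the size of a polynomial can be read on one interval. This is what prevents the loss of a further logarithm.

\begin{lemma}\label{lem:witness}
Let $Q,R\in\Ps$, and let $dm=e^{Q(t)}dt$ on a compact interval $J$. There is an interval $J'\subset J$ such that
\[
\Big(\int R^2dm\Big)^{1/2}\leq\int_0^\infty m(|R|>s)^{1/2}\,ds\leq C\,m(J')^{1/2}\min_{J'}|R| .
\]
\end{lemma}

\begin{proof}
The first inequality is Minkowski's. For the second, split $J$ into at most $p$ intervals on which $Q$ is monotone. It is enough to treat one of them, say $J=[0,b]$ with $Q$ non-increasing and $Q(0)=0$. Let $\sigma$ solve $Q(\sigma)=-1$, or let $\sigma=b$ if there is no solution. For $\sigma<t\leq b$, Markov's inequality on $[0,t]$ gives $1\leq2p^2\sigma|Q(t)|/t$, that is, $Q(t)\leq-t/(2p^2\sigma)$.

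Let $A=\max_{[0,\sigma]}|R|$, so that $|R(t)|\leq CA(1+t/\sigma)^p$. Then $m(J)\leq C\sigma$ and $\int R^4dm\leq CA^4\sigma$. Hence $m(|R|>s)\leq C\sigma\min(1,A^4/s^4)$, and the middle term is at most $CA\sqrt\sigma$. By Markov's inequality again, $|R|\geq A/2$ on an interval $J'\subset[0,\sigma]$ of length $\sigma/(4p^2)$, and $m(J')\geq|J'|/e$.
\end{proof}

\subsection{Errors of polynomial shape}

The next lemma makes two statements about an error of polynomial shape. If no interval reveals it, then it is small in Hellinger distance. And if it is the error of a local-likelihood fit, then no interval does reveal it.

\begin{lemma}\label{lem:key}
Let $\varphi$ be positive and continuous on a compact interval $I$. Let $P\in\Ps$, and suppose that $u=P-\log\varphi$ has polynomial shape on $I$. Put $d\mu=n\varphi\,dt$, $d\nu=ne^Pdt$ and $E=\int_I(e^{u/2}-1)^2d\mu$.
\begin{itemize}\itemsep0pt
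\item[(a)] $E\leq C\sup_{J\subset I}\{\mu(J)^{1/2}-\nu(J)^{1/2}\}^2$, the supremum being over intervals.
\item[(b)] If $I=I_h$ and $P=P_h$ for some $h\geq h_0$, and $\varphi$ is compatible on $I$, then $\Delta(h)\leq C_*\sqrt\lambda$, where $C_*$ depends on $p$ only.
\end{itemize}
\end{lemma}

\begin{proof}
With $R$ as in (\ref{eqn:shape}), split $I$ into $A_0=\{|R|\leq4\}$, $A_+=\{R>4\}$ and $A_-=\{R<-4\}$. Each is a union of at most $2p+1$ intervals. One has $|u|\leq8$ on $A_0$, $u\geq8/3$ on $A_+$ and $u\leq-8/3$ on $A_-$. Put
\[
a_0=\int_{A_0}R^2d\mu,\qquad a_+=\nu(A_+),\qquad a_-=\mu(A_-),
\]
so that $E\leq Ca_0+a_++a_-$. On $A_0$ the density of $\mu$ is within a factor $e^8$ of $ne^P$. Lemma \ref{lem:witness} therefore applies to $\mu$ on each component of $A_0$.

(a) Let $z^2$ be the supremum. On a component $J$ of $A_-$ one has $\nu(J)\leq e^{-8/3}\mu(J)$, hence $\mu(J)\leq Cz^2$. So $a_-\leq Cz^2$, and likewise $a_+\leq Cz^2$. For a component of $A_0$, take $J'$ from Lemma \ref{lem:witness}, and let $r=\min_{J'}|R|\leq4$. If $r>0$, then $u$ has one sign on $J'$, and $|u|\geq2r/3$ there. Thus $z\geq(1-e^{-r/3})\mu(J')^{1/2}\geq cr\mu(J')^{1/2}$, and $a_0\leq Cz^2$.

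(b) Recall that $N_h$ and $N$ differ on $I$ by a mass of at most 2. By (C1), any union $A\subset I$ of at most $2p+1$ intervals satisfies
\begin{equation}\label{eqn:dev}
|N_h(A)-\mu(A)|\leq C\sqrt{\lambda\mu(A)}+C\lambda\leq\tfrac12\mu(A)+C\lambda ,
\end{equation}
and the same holds for $N$. The score equation (\ref{eqn:score}) with $Q=R$ can be written
\begin{equation}\label{eqn:split}
\int_{A_0}R\,d(\nu-\mu)+\int_{A_+}R\,d\nu+\int_{A_-}R\,d\nu=\int_{A_0}R\,d(N_h-\mu)+\int_{A_-}R\,dN_h+\int_{A_+}R\,dN_h .
\end{equation}
By (\ref{eqn:shape}), $R(e^u-1)\geq cR^2$ on $A_0$, and $|R|e^u\leq|R|e^{-2|R|/3}\leq1$ on $A_-$. The left-hand side is therefore at least $ca_0+4a_+-a_-$.

For the first term on the right, integrate (\ref{eqn:dev}) over the level sets of $R$ and use Lemma \ref{lem:witness}:
\[
\int_{A_0}R\,d(N_h-\mu)\leq C\sqrt\lambda\int_0^4\mu\big(A_0\cap\{|R|>s\}\big)^{1/2}ds+C\lambda\leq C\sqrt{\lambda a_0}+C\lambda .
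\]
The second term is at most $-4N_h(A_-)\leq-2a_-+C\lambda$.

For the third, split $A_+$ into at most $C$ intervals on which $R$ is monotone. In each of them, set aside the observation closest to the end where $R$ is largest. At that observation $R\leq\frac32u\leq C\lambda$, by Lemma \ref{lem:height} and (C3). Join every other observation $Y_i$ to its neighbour on the side of that end by a spacing $S_i$. On $S_i$ one has $u\geq\frac23R(Y_i)$, so that
\[
\tfrac23R(Y_i)\leq\log\frac{\nu(S_i)}{\mu(S_i)}\leq\frac{\nu(S_i)}e-\log\mu(S_i).
\]
The $S_i$ form at most $C$ runs. Their number is at most $N(A_+)\leq2\mu(A_+)+C\lambda\leq2e^{-8/3}a_++C\lambda$. By (C2), the third term is thus at most
\[
\tfrac32\big(e^{-1}+6e^{-8/3}\big)a_++C\lambda\leq2a_++C\lambda .
\]
Inserting these bounds in (\ref{eqn:split}) gives $ca_0+2a_++a_-\leq C\sqrt{\lambda a_0}+C\lambda$, whence $E\leq C\lambda$. Finally, $|\mu(J)^{1/2}-\nu(J)^{1/2}|\leq\sqrt E$ for all $J\subset I$, by the triangle inequality in $L^2$. Together with (C1), this bounds $\Delta(h)$.
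\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof}

Fix $\tau>\max(C_*,\sqrt{p+2})$, and work on the event of Lemma \ref{lem:event}. Let $\ell\in\Sigma_y(\psi,H)$, and let $u=\hat P-\ell$ on $I_H$. Since $\hat P^{(p)}$ is constant, $u\in\Sigma_y(\psi,H)$. It may be assumed that $u^{(j)}(y)\neq0$ for some $j\leq p$, as there is otherwise nothing to prove.

\emph{Step 1: the scale of the error.} The left-hand side of (\ref{eqn:star}) is continuous and non-decreasing in $r$, and tends to 0 with $r$. The right-hand side is continuous, non-increasing and positive. Hence there is $h^*\in(0,H]$ such that, for finite $r\leq H$, (\ref{eqn:star}) holds if and only if $r\leq h^*$. If $h^*<H$, it holds with equality at $h^*$. (Stopping scales of this kind are familiar from Fefferman and Phong, 1978.)

\emph{Step 2: the window reaches that scale.} Suppose that $\hat h<h^*$. By Lemma \ref{lem:shape}, $u$ has polynomial shape on $I_{\hat h}$, and Lemma \ref{lem:key}(b) gives $\Delta(\hat h)\leq C_*\sqrt\lambda$. But $\Delta(\hat h)=\tau\sqrt\lambda$ by continuity. This contradiction shows that $h^*\leq\hat h$.

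\emph{Step 3: the error is undetectable on that scale.} For finite $r\leq h^*$, $u$ has polynomial shape on $I_r$, and (\ref{eqn:pass}) and (C1) both hold there. Lemma \ref{lem:key}(a), with monotone convergence if $h^*=\infty$, gives
\begin{equation}\label{eqn:hell}
\int_{I_{h^*}}(e^{u/2}-1)^2f\leq C\lambda/n .
\end{equation}

\emph{Step 4: cutting the error off.} A function $v\in\Sigma_y(\psi,H)$ is now constructed which vanishes outside $I_{h^*}$, lies between 0 and $u$ inside, and equals $cu$ near $y$, for some $c\in(0,1]$. If $h^*=H$, take $v=cu$ on $I_H$ and $v=0$ elsewhere. If $h^*<H$, equality in (\ref{eqn:star}) and Taylor's formula give
\[
|u^{(j)}|\leq C\,\psi(2h^*)\,(h^*)^{p-j}\qquad\text{on }I_{h^*},\quad j=0,\dots,p.
\]
Let $\chi_0$ be a fixed smooth function with values in $[0,1]$, equal to 1 near 0 and supported in $(-1,1)$. Put $\chi(t)=\chi_0\{(t-y)/h^*\}$. By Leibniz's formula, for $s,t\in I_{h^*}$,
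\[
\big|(\chi u)^{(p)}(s)-(\chi u)^{(p)}(t)\big|\leq\psi(|s-t|)+C\,\psi(2h^*)\frac{|s-t|}{2h^*}\leq C\,\psi(|s-t|),
\]
where the last step uses the concavity of $\psi$. The bound extends to all $s,t$, since a point outside $I_{h^*}$ may be replaced by the nearest end point. So $v=c\chi u$ has the required properties for small $c$.

\emph{Step 5: the alternative.} By (\ref{eqn:hell}), $\eta^2:=\int(e^{v/2}-1)^2f\leq C\lambda/n$. This is at most $1/4$ if the constant in the condition $n\geq C\lambda$ is large enough. Let $Z=\int fe^v$ and $g=fe^v/Z$. Then $|\sqrt Z-1|\leq\eta$, so $\mathsf d(f,g)\leq2\eta$ and $|\log Z|\leq3\eta$. Thus $g$ competes in the definition of $\omega_j(4\eta^2)$. Near $y$, $\log(g/f)=cu-\log Z$. Hence
\[
c|u(y)|\leq\omega_0(4\eta^2)+3\eta,\qquad c|u^{(j)}(y)|\leq\omega_j(4\eta^2)\quad(1\leq j\leq p),
\]
which are (\ref{eqn:main0}) and (\ref{eqn:mainj}). \qed

\section{Rates in the interior, at the boundary and in the tail}\label{sec:rates}

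Theorem \ref{thm:main} reduces any question about rates to a deterministic calculation, for which the following bound is convenient. Let $J_0,\dots,J_p\subset I_H$ be disjoint compact intervals with $F(J_i)\geq4\eps$. Then
\begin{equation}\label{eqn:explicit}
\omega_0(\eps)\leq\sup_{t_i\in J_i}\Bigg\{3\sum_{i=0}^p\sqrt{\frac\eps{F(J_i)}}\prod_{k\neq i}\Big|\frac{y-t_k}{t_i-t_k}\Big|+\frac{\psi(d)}{p!\,d}\prod_{i=0}^p|y-t_i|\Bigg\},
\end{equation}
where $d$ is the diameter of $\{y,t_0,\dots,t_p\}$. To see this, take $g$ as in (\ref{eqn:omega}), with distribution $G$, and put $v=\log(g/f)$. Since $|G(J_i)^{1/2}-F(J_i)^{1/2}|\leq\sqrt\eps$, the mean value theorem gives $t_i\in J_i$ with
\[
|v(t_i)|=|\log\{G(J_i)/F(J_i)\}|\leq3\sqrt{\eps/F(J_i)}.
\]
Now interpolate $v$ at these points and use $|v[t_0,\dots,t_p,y]|\leq\psi(d)/(p!\,d)$.

The value $f(y)$ does not appear in (\ref{eqn:explicit}). The bound applies equally in an empty valley between two clusters and beyond the largest observation. Below, $\eps$ stands for $C\lambda/n$. By (\ref{eqn:lambda}), this is typically of order $\log n/n$ when $\gamma=1/n$.

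\subsection{Interior points}

Let $\psi(t)=Lt^{\beta-p}$ with $p\leq\beta\leq p+1$. Suppose that $f\geq f(y)/2$ on one half of $I_h$, where $h\leq H$ and $hf(y)\geq C\eps$. Equally spaced intervals in that half give $\omega_0(\eps)\leq C\{\eps/(hf(y))\}^{1/2}+CLh^\beta$. When the $h$ which balances the two terms meets these conditions, this is
\[
\omega_0(\eps)\leq C\,L^{1/(2\beta+1)}\{\eps/f(y)\}^{\beta/(2\beta+1)} .
\]
The same estimator also copes with densities which have fewer than $p$ derivatives.

\begin{proposition}\label{prop:rough}
Suppose that, on $I_H$, $0<f(y)/2\leq f\leq2f(y)$ and $|\ell-Q|\leq b$ for some $Q\in\Ps$. On the event of Lemma \ref{lem:event}, if $C\lambda\leq nF(I_H)\leq\lambda/b^2$, then $|\hat P(y)-\ell(y)|\leq C\{\lambda/(nF(I_H))\}^{1/2}$.
\end{proposition}

\begin{proof}
The function $\varphi=e^Q$ is compatible on every $I_h$ with $h\leq H$, and $P_h-Q$ is a polynomial. Lemma \ref{lem:key}(b) therefore gives $\hat h\geq H$. Apply (\ref{eqn:pass}) and (C1) on $p+1$ equally spaced subintervals of $I_H$. At some point of each, $|\hat P-Q|\leq C\{\lambda/(nF(I_H))\}^{1/2}$. Interpolation carries this bound to $y$, and $b$ obeys it too.
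\end{proof}

With $H\asymp\eps^{1/(2\beta+1)}$, this gives the rate $\eps^{\beta/(2\beta+1)}$ at points of positive density, for every H\"older exponent $0<\beta\leq p+1$.

\subsection{Power laws at the boundary or in the tail}

Take $T=\log$ and $p=1$. Suppose that $xf_X'(x)/f_X(x)=-1-a+O(x^{-\rho})$ as $x\to\infty$, with $a,\rho>0$. Equivalently, $|\ell'(t)+a|\leq Ae^{-\rho t}$ for large $t$. Put $t_\eps=\log(1/\eps)/(a+2\rho)$, and let $y\geq t_\eps+3$. In (\ref{eqn:explicit}), choose
\[
H=y-t_\eps,\qquad\psi\equiv2Ae^{-\rho t_\eps},\qquad J_0=[t_\eps,t_\eps+1],\qquad J_1=[t_\eps+2,t_\eps+3].
\]
Using also $|v'(y)|\leq|v[t_0,t_1]|+\psi(d)$, one obtains, uniformly in such $y$,
\[
\omega_0(\eps)=O\big\{(y-t_\eps)\,\eps^{\rho/(a+2\rho)}\big\},\qquad\omega_1(\eps)=O\big\{\eps^{\rho/(a+2\rho)}\big\}.
\]
So $-\hat P'(y)$ estimates the tail index at the rate of Hall and Welsh (1984), with $1/n$ replaced by $\eps$. The relative error of $\tilde f_X(x)$ tends to 0 as long as $\log x=o(\eps^{-\rho/(a+2\rho)})$, which is far beyond the sample. By symmetry the same holds at the boundary, if $xf_X'(x)/f_X(x)=a-1+O(x^\rho)$ as $x\to0$. This includes densities which explode ($a<1$), stay positive ($a=1$) or vanish ($a>1$) at 0.

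\subsection{Light tails}

Keep $T=\log$, with any $p$, and let $X$ be standard Exponential, so that $\ell(t)=t-e^t$. This tail is far from log-polynomial. Put $\Lambda=\log(1/\eps)$ and $x=\Lambda+s$, with $0\leq s\leq\Lambda$. Take $H=1$ and $\psi(t)=2e\Lambda t$. Let $J_i$ be the image under $T$ of $[x_0-2i-1,x_0-2i]$, where $x_0=\Lambda-2(p+1)\log\Lambda$. These intervals have mass of order $\eps\Lambda^{2p+2}$, and the gaps between them are of order $1/\Lambda$. Thus (\ref{eqn:explicit}) gives
\[
\omega_0(\eps)=O\big\{(s+\log\Lambda)^{p+1}/\Lambda^p\big\}.
\]
The largest observation is close to $\log n$. The relative error therefore tends to 0 up to a distance $o\{(\log n)^{p/(p+1)}\}$ beyond it.

\section{The role of the transformation}\label{sec:T}

Theorem \ref{thm:main} holds for every $T$, but the benchmark depends on $T$, which says what `smooth' means. Let $p=2$. A log-normal variable under the logarithm is Normal, and so is a standard Exponential variable under the probex. In both cases (\ref{eqn:explicit}), with $\psi=0$, $H=\infty$ and fixed intervals, gives
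\begin{equation}\label{eqn:param}
\omega_0(\eps)=O\{(1+y^2)\sqrt\eps\}\qquad\text{uniformly in }y .
\end{equation}
This agrees with the preferences for one or the other transformation in the simulations of Geenens and Wang (2016). One might hope for a single estimator satisfying Theorem \ref{thm:main} for both. There is none.

\begin{proposition}\label{prop:T}
Let $p=2$, $\eps\asymp\log n/n$ and $x=n$. There are two densities on $\R^+$, the second depending on $n$, with the following properties at $x$. For the first, $\omega_0(\eps)=O(\sqrt{n\log n})$ in some class under the probex transformation. For the second, $\omega_0(\eps)=O(\log^4n)$ in some class under the logarithm. Yet every estimator of the log-density at $x$ errs by at least $n/3$, with probability at least $1/2-o(1)$, under one of the two.
\end{proposition}

\begin{proof}
The first density is the standard Exponential. The probex satisfies $T(n)^2\leq2n$, so (\ref{eqn:param}) gives the first bound.

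The second is defined on the log scale. Keep $t-e^t$ up to $t_0=\log(3\log n)$, continue it beyond $t_0$ by its Taylor polynomial of degree 2, and normalise. The second derivative of this log-density is Lipschitz with constant $3\log n$. So (\ref{eqn:explicit}), with fixed intervals and $y=\log n$, gives the second bound.

The two densities are proportional up to $3\log n$, and both put mass $O(n^{-3})$ beyond. The laws of the two samples are therefore $O(n^{-2})$ apart in total variation. At $x=n$ the log-densities are $-n$ and $O(\log^3n)$, and the claim follows.
\end{proof}

The transformation is thus an assumption about how the density continues where no data are seen, and it cannot be removed from Theorem \ref{thm:main}.

\section{Concluding remarks}\label{sec:ccl}

The good behaviour of local likelihood in regions of scarce data has been given an exact meaning in this paper. Once a transformation and a degree are chosen, the fit (\ref{eqn:LL}) on the window (\ref{eqn:rule}) reaches, at each point, the accuracy allowed by the hardest two-point problem there. The estimator is not told whether the point lies in the interior, near the boundary, in a gap or beyond the data. The proof rests on two observations. The window cannot stop growing while the error has polynomial shape, and at the scale where that shape is no longer guaranteed the error can be cut off at no cost in smoothness.

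Some limits should be stated. The constants, including $\tau$, have not been evaluated, and the value of $\tau$ given by the proof would need calibration in practice. The upper and lower bounds match when the error probability is polynomially small in $n$. At a fixed confidence level there is a gap of $\log n$ in the sample size. Such a factor is the known price of pointwise adaptation at interior points (Lepski, 1990; Brown and Low, 1996), but a smaller one suffices in some tail models (Boucheron and Thomas, 2015). Finally, the proof uses independence, the uniform kernel and the ordering of the real line. Whether the result holds for multivariate densities is an open question.

\section*{References}
\begingroup\small\setlength{\parskip}{2pt}

Bertin, K. and Klutchnikoff, N. (2026), A minimax theory for pointwise density estimation on geometrically complex domains, arXiv:2611.38359.

Boucheron, S. and Thomas, M. (2015), Tail index estimation, concentration and adaptivity, \emph{Electron. J. Stat.}, 9, 2751--2792.

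Brown, L.D. and Low, M.G. (1996), A constrained risk inequality with applications to nonparametric functional estimation, \emph{Ann. Statist.}, 24, 2524--2535.

Cai, T.T. and Low, M.G. (2015), A framework for estimation of convex functions, \emph{Statist. Sinica}, 25, 423--456.

Chen, S.X. (2000), Probability density function estimation using Gamma kernels, \emph{Ann. Inst. Statist. Math.}, 52, 471--480.

Compton, S. and Valiant, G. (2025), Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

Davies, P.L. and Kovac, A. (2004), Densities, spectral densities and modality, \emph{Ann. Statist.}, 32, 1093--1136.

Donoho, D.L. and Liu, R.C. (1991), Geometrizing rates of convergence, II, \emph{Ann. Statist.}, 19, 633--667.

Fefferman, C. and Phong, D.H. (1978), On positivity of pseudo-differential operators, \emph{Proc. Natl. Acad. Sci. USA}, 75, 4673--4674.

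Geenens, G. and Wang, C. (2016), Local-likelihood transformation kernel density estimation for positive random variables, arXiv:1602.04862.

Grama, I. and Spokoiny, V. (2008), Statistics of extremes by oracle estimation, \emph{Ann. Statist.}, 36, 1619--1648.

Hall, P. and Tao, T. (2002), Relative efficiencies of kernel and local likelihood density estimators, \emph{J. R. Stat. Soc. Ser. B}, 64, 537--547.

Hall, P. and Welsh, A.H. (1984), Best attainable rates of convergence for estimates of parameters of regular variation, \emph{Ann. Statist.}, 12, 1079--1084.

Hjort, N.L. and Jones, M.C. (1996), Locally parametric nonparametric density estimation, \emph{Ann. Statist.}, 24, 1619--1647.

Lepski, O.V. (1990), On a problem of adaptive estimation in Gaussian white noise, \emph{Theory Probab. Appl.}, 35, 454--466.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997), Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors, \emph{Ann. Statist.}, 25, 929--947.

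Loader, C.R. (1996), Local likelihood density estimation, \emph{Ann. Statist.}, 24, 1602--1618.

Okamoto, M. (1958), Some inequalities relating to the partial sum of binomial probabilities, \emph{Ann. Inst. Statist. Math.}, 10, 29--35.

Patschkowski, T. and Rohde, A. (2016), Adaptation to lowest density regions with application to support recovery, \emph{Ann. Statist.}, 44, 255--287.

Rademacher, H. and Schoenberg, I.J. (1950), Helly's theorems on convex domains and Tchebycheff's approximation problem, \emph{Canad. J. Math.}, 2, 245--256.

Rivera, C. and Walther, G. (2013), Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics, \emph{Scand. J. Stat.}, 40, 752--769.

Spokoiny, V.G. (1998), Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice, \emph{Ann. Statist.}, 26, 1356--1378.

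Wang, Q. and Gao, C. (2026), Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749.

\endgroup
\end{document}
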